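# Lipschitz selection with memory from convex and prox-regular sets, with an application to nonconvex set-valued variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Iterative methods for set-valued variational inequalities use Nadler's lemma to pass from a point of one set to a nearby point of the next. This controls single steps, but the chosen points may diverge although the sets converge. We construct selection rules which use only the sets already seen and control whole time intervals, with constants independent of the dimension. Let $0<\varepsilon\le1$. For uniformly $R$-prox-regular sets in a Hilbert space, our rule keeps Nadler's factor $1+\varepsilon$. It moves by at most $2000\varepsilon^{-1/2}$ times the Hausdorff oscillation of the sets on every interval where this oscillation is at most $10^{-5}\varepsilon R$. For closed convex sets in any normed space, we obtain the factors $2+\varepsilon$ and $700/\varepsilon$ without a smallness condition. The sets may be unbounded, and in this generality the orders $\varepsilon^{-1/2}$ and $\varepsilon R$ and the number 2 are optimal. As an application, we obtain a predictor-corrector method for Lipschitz operators with uniformly prox-regular values whose multipliers converge, with a linear error estimate, whenever its iterates converge strongly.

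**Keywords** Set-valued variational inequalities · Nadler's lemma · Lipschitz selections · Prox-regularity · Predictor-corrector method · Convergence analysis

**Mathematics Subject Classification** 47H04 · 54C65 · 47J20 · 47J25 · 49J53

## 1 Introduction

A solution of a variational inequality with a set-valued operator $T$ consists of a point $u$ and a multiplier $u^*\in T(u)$. An iterative method must therefore choose some $u_n^*\in T(u_n)$ before it knows the later iterates. The usual choice rests on Nadler's lemma [11]: given sets $C_n$, one can successively pick $x_n\in C_n$ with

$$\|x_n-x_{n-1}\|\le(1+\varepsilon)M(C_{n-1},C_n),\tag{1.1}$$

where $M$ is the Hausdorff distance. This gives convergence if the right sides are summable. Convergence of the sets alone is not enough.

The difficulty is visible in the work on variational inequalities over prox-regular sets. Pang et al. [12] used the estimate

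$$\|u_n^*-u^*\|\le\delta\|u_n-u\|,\tag{1.2}$$

where $u=\lim u_n$ and $\delta$ is the Lipschitz constant of $T$. Ansari and Balooee [1, Sect. 4] showed that its derivation is invalid. Their own treatment of the multipliers [1, (3.23)] shows that certain consecutive differences tend to zero, which does not establish convergence of the whole sequence. This raises the question of whether the multipliers can be chosen so that (1.1) holds together with an estimate of the type (1.2).

One could try a selector, that is, a point depending only on the current set. For compact convex subsets of $\mathbb R^d$, the Steiner point is a Lipschitz selector with a constant of order $\sqrt d$. Its Banach space analogues also have constants depending on the dimension [4, 15]. In infinite dimensions there is no uniformly continuous selector for the closed bounded convex sets [14]. The selection theorem of Messerschmidt [9] holds there, but gives pointwise estimates only on a dense set. For prox-regular sets the obstruction already appears in the plane, since no point can be chosen continuously from each antipodal pair on a circle.

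In this paper, we show that memory removes these obstructions. We construct rules, depending only on $x_0$ and $C_0,\dots,C_n$, for which

$$\|x_n-x_m\|\le\Lambda\max_{m\le i,j\le n}M(C_i,C_j)\qquad(m\le n),\tag{1.3}$$

with $\Lambda$ independent of the space. Theorem 3.1 treats uniformly prox-regular sets in Hilbert spaces. It preserves (1.1) and gives (1.3) on intervals of sufficiently small oscillation. Theorem 3.2 gives (1.3) on all intervals for convex sets in any normed space. We know of no earlier dimension-free rule of this kind.

Our construction combines the successive projections of Moreau [10] with Halpern's device of moving towards an anchor [6]. We keep one anchor at every scale and prove that their effects do not add up over the scales. Related ideas are the description of bounded turning curves by nested arcs due to Herron and Meyer [7] and the random tree embeddings of outerplanar graphs due to Gupta et al. [5]. Those constructions know the whole curve or graph in advance, and we do not use their results.

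Section 3 contains the construction. Section 4 examines the hypotheses and constants, and returns to the problem of [1]. For operators with uniformly prox-regular values, we recover (1.2), up to a constant and for large $n$, whenever $\|u_n-u\|$ decreases to zero.

## 2 Preliminaries and basic facts

The letters $X$ and $\mathcal H$ stand for a real normed space and a real Hilbert space. We write $d(x,C)$ for the distance from a point to a set, and

$$M(C,C')=\max\Big\{\sup_{x\in C}d(x,C'),\ \sup_{x\in C'}d(x,C)\Big\}.$$

The family of nonempty closed bounded subsets of $X$ is denoted by $CB(X)$. A vector $\xi$ is a proximal normal to $C\subseteq\mathcal H$ at $a\in C$ if $a$ is a nearest point of $C$ to $a+t\xi$ for some $t>0$.

**Definition 2.1** [3, 13] Let $R\in(0,+\infty]$. A nonempty closed set $C\subseteq\mathcal H$ is *uniformly $R$-prox-regular* if

$$\langle\xi,y-a\rangle\le\frac{\|\xi\|}{2R}\|y-a\|^2$$

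for all $a,y\in C$ and all proximal normals $\xi$ at $a$.

We use the convention $1/\infty=0$. The case $R=+\infty$ is that of closed convex sets.

**Lemma 2.1** [3, 13] *If $C$ is uniformly $R$-prox-regular and $d(a,C)<R$, then $a$ has a unique nearest point $P_C(a)$ in $C$.*

We need two elementary consequences of the definition.

**Lemma 2.2** *Let $C$ be uniformly $R$-prox-regular.*

(a) *If $h=d(a,C)<R$ and $a'=P_C(a)$, then, for all $z\in\mathcal H$,*

$$\|a'-z\|^2\le\|a-z\|^2-h^2+2h\,d(z,C)+\frac hR\|a'-z\|^2.\tag{2.1}$$

(b) *If $b=\sum_\nu\lambda_\nu y_\nu$ is a convex combination of points of $C$, with variance $\sigma^2=\sum_\nu\lambda_\nu\|y_\nu-b\|^2$, then $d(b,C)\le\sigma^2/R$.*

*Proof* (a) We may assume $h>0$. Put $\xi=(a-a')/h$. If $R<\infty$, then $C$ misses the open ball with centre $a'+R\xi$ and radius $R$. Hence

$$d(z,C)\ge R-\|z-a'-R\xi\|\ge\langle\xi,z-a'\rangle-\frac{\|z-a'\|^2}{2R},$$

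where we used $t\le(R^2+t^2)/(2R)$. For $R=\infty$, the inequality between the outer terms follows from the supporting half-space at $a'$. Now use

$$\|a'-z\|^2=\|a-z\|^2-h^2+2h\langle\xi,z-a'\rangle.$$

(b) We have $h:=d(b,C)\le\sigma$, so we may assume $\sigma<R$. With $b'=P_C(b)$,

$$h^2=\sum_\nu\lambda_\nu\langle b-b',y_\nu-b'\rangle\le\frac h{2R}(\sigma^2+h^2)\le\frac{h\sigma^2}R.\qquad\square$$

**Definition 2.2** A sequence $\{C_n\}_{n\ge0}$ of nonempty closed sets is *admissible* if $d_n:=M(C_{n-1},C_n)$ is finite for all $n\ge1$. Its *oscillation* on $[m,n]$ is

$$D(m,n)=\max_{m\le i,j\le n}M(C_i,C_j).$$

The oscillation increases with the interval, and $D(l,n)\le D(l,m)+D(m,n)$ for $l\le m\le n$.

**Definition 2.3** A *causal rule* for a family of sets assigns to each admissible sequence in the family, and each $x_0\in C_0$, points $x_n\in C_n$ such that $x_n$ depends only on $x_0,C_0,\dots,C_n$.

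Thus a causal rule can be used when $C_{n+1}$ is itself computed from $x_0,\dots,x_n$.

**Lemma 2.3** [8] *A three-dimensional real normed space is an inner product space if each of its two-dimensional subspaces is the range of a linear projection of norm one.*

## 3 Main results

Fix an admissible sequence and $x_0\in C_0$. If $d_n=0$, we put $x_n=x_{n-1}$ and discard the repeated set. We may therefore assume that all $d_n$ are positive.

Both of our rules come from the following scheme. The choices of points in Steps 2 and 3 will be specified in the proofs of the theorems.

**Algorithm 3.1** Fix $A\ge8$, $\theta\in(1,2]$ and $N\in\mathbb Z\cup\{+\infty\}$. The integers $k\le N$ are called *levels*. Put $c_k=4^k$ and $c_{+\infty}=+\infty$. Each level carries a time $s_k$, an *anchor* $z_k$ and a *length* $L_k$. Initially $s_k=0$, $z_k=x_0$ and $L_k=0$. There is also a running point $x$, initially $x_0$, for which we write $z_{-\infty}=x$ and $L_{-\infty}=0$. Round $n=1,2,\dots$ consists of three steps.

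*Step 1.* Let $q$ be the least level with $D(s_q,n)\le c_q$. The levels $k\ge q$ are *active* in this round, and the others *expire*. If there is no such $q$, all levels expire. Expired levels are set aside until Step 3.

*Step 2.* Visit the active levels $j$ in increasing order. If

$$g:=L_j+\theta d_n-Ac_j>0,$$

make a *pull at level $j$* with *gain* $g$. That is, choose $y\in C_n$, put $p=g/(L_j-2c_j)$, and make the replacements

$$\begin{aligned}&z_i\leftarrow(1-p)z_i+py,\qquad L_i\leftarrow(1-p)L_i&&(i<j,\text{ including }i=-\infty),\\&L_i\leftarrow L_i-g&&(i\ge j).\end{aligned}$$

*Step 3.* Choose $x_n\in C_n$ and replace $x$ by $x_n$. Add $\theta d_n$ to the length of each active level. For each expired level, put $s_k=n$, $z_k=x_n$ and $L_k=0$.

Since $0<d_n\le D(s_k,n)\le D(0,n)$, the levels passing the test in Step 1 are bounded below, and such levels exist if $N=+\infty$. For an active level $j$ we have $d_n\le c_q\le c_j$. Hence $Ac_j-\theta d_n\ge(A-2)c_j$, and every pull satisfies

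$$0<p<1,\qquad pc_j\le\frac g{A-4}\le\frac{2g}A.\tag{3.1}$$

The numbers $s_k,L_k,p,g$ do not depend on the choices of points.

For each level $k$, divide the times $0,1,2,\dots$ into *epochs*, starting a new epoch whenever $k$ expires. By the pulls *within* an epoch we mean those in the rounds after its initial time. Part (d) below is the key estimate. It bounds the combined effect of all higher levels, however many they are and however long the epoch lasts.

**Proposition 3.1** *Algorithm 3.1 has the following properties.*

(a) *At all moments, $0\le L_i\le L_k\le Ac_k$ for $i\le k$. Round $n$ contains finitely many pulls, with total gain at most $\theta d_n$.*

(b) *If $k$ is active in round $n$, then $D(s_k,n)\le\frac43c_k$.*

(c) *If $D(m,n)\le c_k$, then level $k$ expires at most once in rounds $m+1,\dots,n$.*

(d) *The pulls at levels $j>k$ within one epoch of level $k$ satisfy*

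$$\sum g\le2Ac_k,\qquad\sum pc_j\le4c_k.\tag{3.2}$$

*Proof* (a) A pull changes $L_j$ into $(1-p)L_j+2pc_j$, so it preserves nonnegativity and the order of the lengths. After level $k$ has been visited, $L_k\le Ac_k-\theta d_n$, and later pulls do not increase $L_k$. Thus Step 3 preserves the stated inequalities too.

Every length is at most $\theta(d_1+\dots+d_n)$, so sufficiently high levels are not pulled. Let $j$ be the last level pulled in round $n$. Each pull of this round lowers $L_j$ by its gain. Since $L_j$ starts at most at $Ac_j$ and ends Step 2 at $Ac_j-\theta d_n$, the total gain is at most $\theta d_n$.

(b) Whenever $k$ expires, so does $k-1$. Hence $s_k\le s_{k-1}$. If $s_k<s_{k-1}$, then $k$ was the least active level in round $s_{k-1}$. In either case $D(s_k,s_{k-1})\le c_k$. Together with $D(s_q,n)\le c_q$, this gives $D(s_k,n)\le c_q+\dots+c_k\le\frac43c_k$.

(c) If $t<t'$ are consecutive expiry times of $k$, then $D(t,t')>c_k$.

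(d) Let the epoch begin at $s$. For $t$ in the epoch, let $L_i(t)$ denote the lengths at the end of round $t$. Let $\Gamma(t)$ and $\Gamma_0(t)$ be the total gains in rounds $s+1,\dots,t$ at levels $>k$ and $\le k$, respectively. Put

$$\Phi(t)=\theta(d_{s+1}+\dots+d_t)-\Gamma_0(t).$$

By (3.1), a pull at a level $j>k$ lowers $L_k$ by $pL_k\le pAc_j/4\le g/2$. Since $L_k(s)=0$, we obtain

$$\Phi(t)-\tfrac12\Gamma(t)\le L_k(t)\le Ac_k.\tag{3.3}$$

We claim that $\Gamma(t)\le\Phi(t)$ if $t=s$ or if round $t$ contains a pull above level $k$. The case $t=s$ is trivial, and we proceed by induction. Let $j>k$ be the highest level pulled in round $t>s$. Then $L_j(t)=Ac_j$. Let $t'$ be the last round strictly between $s$ and $t$ containing a pull above $j$, or $t'=s$ if there is none. In rounds $t'+1,\dots,t$, level $j$ is active and each pull lowers $L_j$ by its gain. Therefore

$$(\Phi-\Gamma)(t)-(\Phi-\Gamma)(t')=L_j(t)-L_j(t')\ge0.$$

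The induction hypothesis applies to $t'$, and the claim follows.

By (3.3), $\Gamma(t)\le2Ac_k$ at these times, and $\Gamma$ changes at no other time. The second inequality in (3.2) follows from (3.1). $\square$

Next we relate the lengths to the anchors. For each level $k$, let $f_k:X\to[0,\infty)$ be convex, with $f_k(0)=0$. Consider the inequalities

$$f_k(z_i-z_k)\le L_k-L_i\qquad(-\infty\le i<k),\tag{3.4}$$

for the levels not set aside. They hold initially.

**Proposition 3.2** *A pull at level $j$ preserves (3.4) if*

$$f_k(y-z_k)\le f_k(z_j-z_k)+2c_j\quad\text{for all levels }k\ge j.\tag{3.5}$$

*Step 3 preserves (3.4) if, with $x$ the running point before that step,*

$$f_k(x_n-z_k)\le f_k(x-z_k)+\theta d_n\quad\text{for all active }k.\tag{3.6}$$

*Proof* Consider a pull. If $j\le i<k$, neither side of (3.4) changes. If $i<k<j$, both $z_i-z_k$ and $L_k-L_i$ are multiplied by $1-p$, and $f_k((1-p)v)\le(1-p)f_k(v)$. If $i<j\le k$, convexity and (3.5) bound the new left side by

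$$(1-p)(L_k-L_i)+p(L_k-L_j+2c_j)=(L_k-g)-(1-p)L_i,$$

which is the new right side.

In Step 3, neither side changes if $i$ and $k$ are both active, and both sides become zero if $k$ has expired. In the remaining case the new $z_i$ is $x_n$, the new $L_i$ is zero, and (3.6) gives the assertion. $\square$

**Proposition 3.3** *Suppose that $\|x_n-x_{n-1}\|\le3d_n$ for all $n$, and that $\|x_t-x_{t'}\|\le Bc_k$ whenever $t,t'$ belong to one epoch of a level $k$. Then*

$$\|x_n-x_m\|\le(8B+3)D(m,n)\quad\text{whenever }D(m,n)\le c_N.$$

*Proof* For $m<n$, choose a level $k$ with $D(m,n)\le c_k<4D(m,n)$. By Proposition 3.1(c), the interval $[m,n]$ meets at most two epochs of level $k$. They contribute at most $2Bc_k$, and the step between them contributes at most $3D(m,n)$. $\square$

We can now prove the main theorem.

**Theorem 3.1** *Let $R\in(0,+\infty]$ and $\varepsilon\in(0,1]$. There is a causal rule for the uniformly $R$-prox-regular subsets of $\mathcal H$ such that*

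$$\|x_n-x_{n-1}\|\le(1+\varepsilon)d_n\quad\text{for all }n\ge1,\tag{3.7}$$

$$\|x_n-x_m\|\le\frac{2000}{\sqrt\varepsilon}D(m,n)\quad\text{whenever }m\le n\text{ and }D(m,n)\le10^{-5}\varepsilon R.\tag{3.8}$$

*Proof* Take $\theta=2$ and $A=144/\varepsilon$. Let $N$ be the largest integer with $150Ac_N\le R$, or $N=+\infty$ if $R=+\infty$. Then

$$\frac{c_k}R\le\frac1{150A}\quad\text{for every level }k,\qquad c_N\ge10^{-5}\varepsilon R.\tag{3.9}$$

In a pull at level $j$, take $y=P_{C_n}(z_j)$. In Step 3, take $x_n=P_{C_n}(x)$ if some level is active. If all levels expire, take any $x_n\in C_n$ satisfying (3.7). Put

$$f_k(v)=\frac{\|v\|^2}{5c_k}.$$

We show, by induction over the operations, that the projections exist, that (3.4) holds, and that $\|y-z_j\|\le2c_j$ in each pull. Assume this up to some moment of round $n$. We may suppose that some level is active, since otherwise Step 3 makes (3.4) trivial. By (3.4),

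$$\|z_i-z_k\|\le\sqrt{5A}\,c_k\qquad(-\infty\le i<k).\tag{3.10}$$

Thus every pull made so far, at a level $j$ say, satisfied

$$\|z_i-y\|\le(\sqrt{5A}+2)c_j\le3\sqrt A\,c_j\qquad(-\infty\le i<j).\tag{3.11}$$

We first prove that

$$d(z_k,C_n)\le2c_k\quad\text{for every active }k.\tag{3.12}$$

The anchor $z_k$ began its epoch at $x_{s_k}$ and has been moved only by pulls above level $k$. It is therefore a convex combination $\sum\lambda_\nu y_\nu$ of points from $C_{s_k},\dots,C_n$. A pull changes the variance $\sigma^2$ of this combination into

$$(1-p)\sigma^2+p(1-p)\|z_k-y\|^2.$$

Initially the variance is zero. By (3.11), (3.9) and (3.2), its present value satisfies

$$\frac{\sigma^2}R\le\sum\frac{9Apc_j^2}R\le\frac{36}{150}c_k.$$

By Proposition 3.1(b), each $y_\nu$ is within $\frac43c_k<R$ of $C_n$. The combination $b=\sum\lambda_\nu P_{C_n}(y_\nu)$ satisfies $\|b-z_k\|\le\frac43c_k$. Its variance is at most

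$$\sum\lambda_\nu\|P_{C_n}(y_\nu)-z_k\|^2\le2\sigma^2+4c_k^2.$$

Lemma 2.2(b) now yields

$$d(z_k,C_n)\le\Big(\frac43+\frac{72}{150}+\frac4{150A}\Big)c_k\le2c_k,$$

which is (3.12).

The next operation projects a point $a$ onto $C_n$. Put $h=d(a,C_n)$. If the operation is a pull at level $j$, then $a=z_j$ and $h\le2c_j$ by (3.12). If it is Step 3, then $a=x$. In that case (3.11), (3.1) and Proposition 3.1(a), applied to the pulls of this round, give

$$\|x-x_{n-1}\|\le3\sqrt A\sum pc_j\le\frac{12d_n}{\sqrt A}=\sqrt\varepsilon\,d_n,\tag{3.13}$$

so $h\le2d_n\le2c_q$.

In both cases $h<R$, and $a'=P_{C_n}(a)$ exists. Let $k$ be active, with $k\ge j$ in the first case. Then $h\le2c_k$, and (3.10) gives $\|a'-z_k\|^2/R\le9Ac_k^2/R\le c_k$. By (2.1) and (3.12),

$$\|a'-z_k\|^2\le\|a-z_k\|^2+5c_kh.$$

This is (3.5) in the first case and (3.6) in the second. Proposition 3.2 completes the induction.

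To prove (3.7) when some level is active, apply (2.1) to the projection in Step 3, with $z=x_{n-1}$. By (3.13),

$$\Big(1-\frac hR\Big)\|x_n-x_{n-1}\|^2\le\varepsilon d_n^2-h^2+2hd_n\le(1+\varepsilon)d_n^2.$$

Here $h/R\le\varepsilon/2$ by (3.9), and $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. This proves (3.7).

Finally, within an epoch of level $k$, the anchor $z_k$ travels at most $12\sqrt A\,c_k$, by (3.11) and (3.2). The running point stays within $\sqrt{5A}\,c_k$ of it. Proposition 3.3 therefore applies with $B=17\sqrt A=204/\sqrt\varepsilon$. Together with (3.9), it gives (3.8). $\square$

For convex sets, the scheme needs neither an inner product nor nearest points.

**Theorem 3.2** *Let $X$ be a real normed space and $\varepsilon\in(0,1]$. There is a causal rule for the nonempty closed convex subsets of $X$ such that, for all $n\ge1$ and $m\le n$,*

$$\|x_n-x_{n-1}\|\le(2+\varepsilon)d_n,\qquad\|x_n-x_m\|\le\frac{700}\varepsilon D(m,n).$$

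*Proof* Take $\theta=1+\varepsilon/5$, $A=16/\varepsilon$, $N=+\infty$ and $f_k(v)=\|v\|$. An active anchor $z_j$ lies in the convex hull of $C_{s_j}\cup\dots\cup C_n$. Since $d(\cdot,C_n)$ is convex, Proposition 3.1(b) gives $d(z_j,C_n)\le\frac43c_j$. In a pull, choose $y\in C_n$ with $\|y-z_j\|\le2c_j$.

After Step 2, $x$ is a convex combination of $x_{n-1}$ and points of $C_n$, so $d(x,C_n)\le d_n$. Choose $x_n\in C_n$ with $\|x_n-x\|\le\theta d_n$. The triangle inequality gives (3.5) and (3.6), and hence (3.4).

By (3.4) and (3.1), a pull at level $j$ moves each $z_i$, $-\infty\le i<j$, by at most

$$p(L_j+2c_j)=g+4pc_j\le(1+\varepsilon/2)g.$$

Proposition 3.1(a) gives $\|x_n-x_{n-1}\|\le(2+\varepsilon/2)\theta d_n\le(2+\varepsilon)d_n$. Within an epoch of level $k$, the anchor $z_k$ travels at most $3Ac_k$ by (3.2), and $\|x-z_k\|\le Ac_k$. Apply Proposition 3.3 with $B=5A=80/\varepsilon$. $\square$

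In a complete space, both rules thus select a convergent sequence from every Hausdorff convergent sequence of sets. There is also a consequence in continuous time. Selections preserving the ordinary variation are classical [2]. For convex values, the following selection preserves all Hölder seminorms and all $p$-variations at once, up to an absolute factor.

**Corollary 3.1** *Let $X$ be reflexive, let $F:[0,\infty)\to CB(X)$ be Hausdorff continuous with convex values, and let $x_0\in F(0)$. There is a selection $x(t)\in F(t)$ with $x(0)=x_0$, depending at time $t$ only on $x_0$ and $F|_{[0,t]}$, such that*

$$\|x(t')-x(t)\|\le700\max_{a,b\in[t,t']}M(F(a),F(b))\qquad(t\le t').$$

*Proof* For each integer $l\ge1$, apply Theorem 3.2 with $\varepsilon=1$ to $C_n=F(n/l)$, and put $x^l(t)=x_{\lfloor lt\rfloor}$. For fixed $t$, these points are bounded and their distances to $F(t)$ tend to zero. Let $x(t)$ be their weak limit along one fixed free ultrafilter. The assertions follow from the continuity of $F$ and the weak lower semicontinuity of the norm and of $d(\cdot,F(t))$. $\square$

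## 4 Some comments on Nadler's technique for nonconvex variational inequalities

In [1], the values of the operator are arbitrary closed bounded sets. For such sets, Nadler's inequality can be incompatible with convergence, whatever constant is allowed in it.

**Example 4.1** In the complex plane, let

$$C_n=\{e^{it}:\ \log(n+1)+(n+1)^{-1/2}\le t\le\log(n+1)+2\pi\}.$$

These arcs converge to the unit circle, and $d_n=O(1/n)$. Suppose that $x_n=e^{it_n}$, with $t_n$ in the indicated interval, and that $\|x_n-x_{n-1}\|=O(d_n)$. Then $t_n-t_{n-1}$ is within $O(1/n)$ of $2\pi\mathbb Z$. Also $|t_n-t_{n-1}|\le2\pi-\frac12n^{-1/2}$ for large $n$. Hence $t_n-t_{n-1}\to0$. Since $t_n\to\infty$, every point of the circle is a cluster point of $\{x_n\}$.

If the one-step inequality is given up, convergence alone can always be secured.

**Proposition 4.1** *In a Banach space there is a causal rule for all nonempty closed sets such that $\{x_n\}$ converges whenever $\{C_n\}$ converges in the Hausdorff distance.*

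*Proof* Keep only the times $s_k$ of Algorithm 3.1, with $N=+\infty$. In round $n$, choose $x_n\in C_n$ with $\|x_n-x_{s_q}\|\le2c_q$. As in the proof of Proposition 3.1(b), $\|x_{s_{k-1}}-x_{s_k}\|\le2c_k$, and so $\|x_n-x_{s_k}\|\le\frac83c_k$ for active $k$. If the sets converge, each level expires only finitely often, by Proposition 3.1(c). Thus $\{x_n\}$ is a Cauchy sequence. $\square$

The next two examples show that both orders in (3.8) are optimal.

**Example 4.2** Let $\varepsilon\in(0,1]$. Suppose that a causal rule for the compact convex subsets of $\ell^2$ satisfies (3.7) and $\|x_n-x_0\|\le\Lambda D(0,n)$. We show that $\Lambda\ge3/(16\sqrt\varepsilon)$.

Choose an integer $l$ with $\Lambda/\sqrt l\le\varepsilon/2$. Put $C_0=[0,1]^l$, $x_0=0$ and $F_i=\{y\in C_0:y_i=1\}$. All Hausdorff distances among these sets are at most 1. Hence $\|x_n\|\le\Lambda$ as long as we use only these sets.

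Given $x_{n-1}$, choose a coordinate $i\le l$ in which it is at most $\varepsilon/2$, and put $C_n=F_i$. By (3.7), the squared displacement in the other coordinates is at most $(1+\varepsilon)^2-(1-\varepsilon/2)^2\le4\varepsilon$. Consequently,

$$\|x_n\|^2-\|x_{n-1}\|^2\ge\tfrac34-4\Lambda\sqrt\varepsilon\quad\text{for all }n.$$

Boundedness of $\{x_n\}$ proves the claim.

**Example 4.3** Let $\varepsilon\in(0,1]$ and $R<\infty$. Put $a=4\varepsilon R$ and $\kappa=1/(2\sqrt\varepsilon R)$. For $\tau>0$, consider the rotating helix

$$C_n=\{(t,ae^{i(n\tau+\kappa t)}):t\in\mathbb R\}\subset\mathbb R\times\mathbb C.$$

Each $C_n$ is the graph of a function whose second derivative has norm $a\kappa^2=1/R$. Proximal normals are orthogonal to the tangent, so Taylor's formula shows that $C_n$ is uniformly $R$-prox-regular. Moreover, $D(0,n)\le2a=8\varepsilon R$.

A step from $C_{n-1}$ to $C_n$ which changes the first coordinate by $b$ has length

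$$\psi(b)=\Big(b^2+4a^2\sin^2\frac{\tau+\kappa b}2\Big)^{1/2}.$$

Using $|\sin t|\le|t|$, we obtain $d_n=\min\psi\le a\tau/\sqrt{1+4\varepsilon}$. Since $(1+\varepsilon)^2<1+4\varepsilon$, we can fix $\tau\le\pi/3$ so small that $(1+\varepsilon)d_n<2a\sin(\tau/2)$.

On the other hand, $\psi(b)\ge2a\sin(\tau/2)$ for all $b\ge0$. This is clear for $b\ge a\tau$, and otherwise it follows from $\tau\le\tau+\kappa b\le3\tau\le\pi$. Thus the values of $b$ permitted by (3.7) form a fixed compact subset of $(-\infty,0)$. Every selection satisfying (3.7) is therefore unbounded. The number $10^{-5}$ in (3.8) cannot be replaced by 8, even with a larger factor and a noncausal rule.

The difference between the one-step factors in Theorems 3.1 and 3.2 is also unavoidable. Say that $X$ has property $(B_\lambda)$, where $\lambda\ge1$, if every periodic sequence of parallel lines in $X$ has a bounded selection with $\|x_n-x_{n-1}\|\le\lambda d_n$. Any rule for closed convex sets with this one-step bound and (1.3) implies $(B_\lambda)$.

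**Proposition 4.2** *If $\dim X\ge3$ and $X$ has $(B_\lambda)$ for every $\lambda>1$, then $X$ is an inner product space. The space $\ell^\infty$ does not have $(B_\lambda)$ for any $\lambda<2$.*

*Proof* Assume $(B_\lambda)$ and fix $e\ne0$. We first construct a linear projection with kernel $\mathbb Re$ and norm at most $\lambda$. Choose $e^*\in X^*$ with $e^*(e)=1$. For a coset $\xi\in X/\mathbb Re$, put

$$S(\xi)=\{v\in\xi:\|v\|\le\lambda\|\xi\|\},\qquad\pi(\xi)=\max_{v\in S(\xi)}e^*(v).$$

The set $S(\xi)$ is a nonempty compact segment, $\pi$ is positively homogeneous, and $e^*(S(\xi))=[-\pi(-\xi),\pi(\xi)]$.

If $\xi_1+\dots+\xi_l=0$, then $\sum\pi(\xi_i)\ge0$. Indeed, extend the $\xi_i$ periodically and take the lines $C_n=\xi_1+\dots+\xi_n$. A selection as in $(B_\lambda)$ has $x_n-x_{n-1}\in S(\xi_n)$, so a negative sum would force $e^*(x_n)\to-\infty$.

It follows that $\xi\mapsto\inf\{\sum\pi(\xi_i):\sum\xi_i=\xi\}$ is finite and sublinear. By the Hahn–Banach theorem there is a linear functional $\chi\le\pi$. Then $-\pi(-\xi)\le\chi(\xi)\le\pi(\xi)$, and so

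$$Qv:=v+\big(\chi([v])-e^*(v)\big)e\in S([v]).$$

This is the required projection.

The map $Q$ preserves every subspace $Y$ containing $e$. Let $\dim Y=3$ and $\lambda\downarrow1$. By compactness, each line in $Y$ through the origin is the kernel of a projection of norm one on $Y$. Taking adjoints and using Lemma 2.3, we see that $Y^*$, and hence $Y$, is an inner product space. The parallelogram law therefore holds in $X$.

In $\ell^\infty$, take $e=e_1+\dots+e_l$ and write $Qv=v-\eta(v)e$. Since $\eta(e)=1$, some $i\le l$ has $\eta(e_i)\le1/l$. The vector $2e_i-e$ has norm one, and the $i$th coordinate of its image is at least $2-2/l$. Hence $\lambda\ge2$. $\square$

We return to the problem of Ansari and Balooee [1]. Let $K\subseteq\mathcal H$ be uniformly $r$-prox-regular, let $\varphi:K\to\mathbb R$, and let $T:K\to CB(\mathcal H)$. The problem is to find $u\in K$ and $u^*\in T(u)$ with

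$$\langle u^*,v-u\rangle+\frac{\|u^*\|}{2r}\|v-u\|^2+\varphi(v)-\varphi(u)\ge0,\quad\forall v\in K.\tag{4.1}$$

Suppose that the values of $T$ are uniformly $R$-prox-regular, with $R\in(0,+\infty]$.

**Algorithm 4.1** Fix $\rho>0$, $\varepsilon\in(0,1]$, $u_0\in K$ and $u_0^*\in T(u_0)$. Given $u_n$ and $u_n^*$, find $u_{n+1}\in K$ such that, for all $v\in K$,

$$\langle\rho u_n^*+u_{n+1}-u_n,v-u_{n+1}\rangle+\frac{\rho\|u_n^*\|}{2r}\|v-u_{n+1}\|^2+\rho\varphi(v)-\rho\varphi(u_{n+1})\ge0.\tag{4.2}$$

Choose $u_{n+1}^*$ by applying the rule of Theorem 3.1 to $u_0^*$ and $T(u_0),\dots,T(u_{n+1})$.

Three consecutive steps form one predictor-corrector cycle of [1, Algorithm 3.1], with a new choice of multipliers. As in [1], we assume that the subproblems have solutions.

**Theorem 4.1** *Let $\varphi$ be lower semicontinuous. Let $T$ have uniformly $R$-prox-regular values and satisfy $M(T(u),T(v))\le\delta\|u-v\|$ on $K$. Let $\{u_n\}$ and $\{u_n^*\}$ be generated by Algorithm 4.1.*

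(a) *If $u_n\to\hat u$ strongly, then $u_n^*$ converges strongly to some $\hat u^*\in T(\hat u)$, and $(\hat u,\hat u^*)$ solves (4.1). With $E_n=\sup_{m\ge n}\|u_m-\hat u\|$,*

$$\|u_n^*-\hat u^*\|\le\frac{4000\,\delta}{\sqrt\varepsilon}E_n\quad\text{whenever }2\delta E_n\le10^{-5}\varepsilon R.\tag{4.3}$$

(b) *Let $\mathcal H$ be finite dimensional. Suppose that, for some $\alpha,\beta>0$,*

$$\langle u^*-v^*,z-v\rangle\ge-\alpha\|z-u\|^2+\beta\|z-v\|^2$$

*for all $u,v,z\in K$, $u^*\in T(u)$ and $v^*\in T(v)$. Suppose also that $2\alpha\rho<1$, that $\|u_n^*\|\le\beta r$ for all $n$, and that (4.1) has a solution whose multiplier has norm at most $\beta r$. Then $\{u_n\}$ converges, and (a) holds with $E_n=\|u_n-\hat u\|$.*

*Proof* (a) For $C_n=T(u_n)$ and $m\ge n$, we have $D(n,m)\le2\delta E_n$. By (3.8), $\{u_n^*\}$ is a Cauchy sequence and its limit satisfies (4.3). Since $d(u_n^*,T(\hat u))\le\delta\|u_n-\hat u\|$, the limit belongs to $T(\hat u)$. Taking the upper limit in (4.2) gives (4.1).

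(b) We use the computation of [1, Proposition 3.1]. Let $(u,u^*)$ be any solution with $\|u^*\|\le\beta r$. Put $v=u$ in (4.2), and add $\rho$ times (4.1) with $v=u_{n+1}$. This gives

$$\begin{aligned}\langle u_{n+1}-u_n,u-u_{n+1}\rangle&\ge\rho\langle u_n^*-u^*,u_{n+1}-u\rangle-\rho\beta\|u_{n+1}-u\|^2\\&\ge-\alpha\rho\|u_{n+1}-u_n\|^2.\end{aligned}$$

Consequently,

$$\|u_{n+1}-u\|^2\le\|u_n-u\|^2-(1-2\alpha\rho)\|u_{n+1}-u_n\|^2.\tag{4.4}$$

Thus $\{u_n\}$ is bounded and $u_{n+1}-u_n\to0$. Since $T$ is Lipschitz with bounded values, $\{u_n^*\}$ is bounded too. Let $(\hat u,w)$ be a cluster point of $\{(u_n,u_n^*)\}$. As in (a), it solves (4.1), and $\|w\|\le\beta r$. Hence (4.4) holds with $u=\hat u$, and $\|u_n-\hat u\|$ decreases to zero. $\square$

For arbitrary values in $CB(\mathcal H)$, one can use the rule of Proposition 4.1 in Algorithm 4.1. The same proof then gives all the conclusions of Theorem 4.1 except the estimate (4.3).
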